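\documentclass[12pt,centertags,oneside]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,hyperref}
\usepackage[a4paper,width=16.2cm,top=3cm,bottom=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ebf}{\mathbf{E}}
\newcommand{\Pbf}{\mathbf{P}}
\newcommand{\Qbf}{\mathbf{Q}}
\newcommand{\Dc}{\mathscr{D}}
\newcommand{\Gc}{\mathscr{G}}
\newcommand{\Hc}{\mathscr{H}}
\newcommand{\Ic}{\mathscr{I}}
\newcommand{\Lc}{\mathscr{L}}
\newcommand{\HS}{{\rm HS}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{{\rm i}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\Prob}{Prob}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title[Mesoscopic large deviations with finite variance]{Mesoscopic large deviations for random covariance matrices with finite variance}
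\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider a $p\times n$ matrix, $p\le n$, $p/n\to\phi>0$, with i.i.d. entries of mean 0 and variance 1, either real or complex with $\Ebf t^2=0$. In a window of the bulk which contains about $k$ singular values, with $\log n\ll k\ll\sqrt n$, we prove a large deviation principle at speed $k^2$ for the local empirical measure. The rate function is the logarithmic energy, and no moment beyond the second is needed. In the same range we obtain the leading term of Dyson's formula for large gaps and, for square matrices, the exact exponent in the upper tail of the least singular value. For each sequence with $\sqrt n\ll k\ll n$, these statements fail for some law of finite variance.
\end{abstract}

\maketitle

\noindent{\bf MSC 2020:} 60B20, 60F10.

\medskip\noindent{\bf Keywords:} random covariance matrices, large deviations, heavy tails, gap probability, least singular value.

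\section{Introduction}

Let $M=[t_{ij}]$ be a random $(p\times n)$-matrix with $p\le n$ and $p/n\to\phi\in(0,1]$. We work under the following hypothesis.

\medskip\noindent
{\bf (H)} {\it The entries are independent, of mean $0$ and variance $1$. Either all of them are real, and we put $\beta:=1$, or all satisfy $\Ebf t_{ij}^2=0$, and we put $\beta:=2$. The variables $|t_{ij}|^2$, for all $i,j,n$, form a uniformly integrable family.}

\medskip\noindent
The last condition is automatic when all entries have one fixed law. Denote by $s_1,\dots,s_p$ the singular values of $n^{-1/2}M$. Apart from $n-p$ zeros, their squares are the eigenvalues of the covariance matrix $n^{-1}M^*M$. Fix a point $E$ in {\it the bulk} $(1-\sqrt\phi,1+\sqrt\phi)$. By the Marchenko-Pastur law \cite{MP}, there are about $n\rho$ singular values per unit length near $E$, where
$$\rho:=\pi^{-1}\sqrt{4\phi-v^2}\qquad\text{and}\qquad v:=E-(1-\phi)/E .$$
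Our aim is to compute the probability that this law fails in a window which should contain $k$ singular values.

Dinh and Vu \cite{DV} showed that fourth moments are enough for exponential estimates. For $\phi<1$, their theorem bounds the probability of an error of $k$ eigenvalues in an interval by $n^Ce^{-ck^2/n}$. This says nothing when $k\le\sqrt n$, and it does not identify a rate. For Gaussian entries, the deviations of the whole spectrum are governed by the logarithmic energy, see Ben Arous-Guionnet \cite{BG} and Hiai-Petz \cite{HP}. Dyson \cite{Dyson} used the same energy to predict that a gap of $k$ mean spacings has probability $\exp(-(\beta\pi^2/16+o(1))k^2)$. For the limiting sine processes, see Valk\'o-Vir\'ag \cite{VV} and Holcomb-Valk\'o \cite{HV}.

For other entries, large deviations usually depend on the tails. Bordenave-Caputo \cite{BC} and Groux \cite{Groux} found that stretched exponential tails already change both the speed and the rate for the whole spectrum. On the side of universality, Bourgade-Lopatto-Zeitouni \cite{BLZ} obtained sharp Gaussian tail bounds, down to polynomially small probabilities, for bulk eigenvalues of Wigner matrices with light-tailed entries. Nguyen \cite{Nguyen} proved overcrowding bounds with exponents of order $k^2$. We show that below the scale $\sqrt n$ the tails play no role.

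Let $k=k_n$ satisfy
\begin{equation}\label{e:k}
k/\log n\to\infty\qquad\text{and}\qquad k/\sqrt n\to0 .
\end{equation}
Put $\eta:=k/(n\rho)$ and define {\it the local empirical measure}
$$\nu_n:=\frac1k\sum_{l=1}^p\delta_{(s_l-E)/\eta}.$$
It belongs to the space of positive Radon measures on $\R$, which we endow with the vague topology. Let $\Dc$ be the space of real smooth functions with compact support. With $\hat h(\xi):=\int h(x)e^{-\ii x\xi}dx$, set
$$q(h):=\frac1{4\beta\pi^2}\int|\xi||\hat h(\xi)|^2d\xi\qquad\text{and}\qquad
\Ic(\nu):=\sup_{h\in\Dc}\Big[\int h\,d\nu-\int h\,dx-q(h)\Big].$$
When $\gamma:=\nu-dx$ has compact support and mass 0, $\Ic(\nu)$ is the logarithmic energy $-\frac\beta2\iint\log|x-y|\,d\gamma(x)d\gamma(y)$. The main theorem reads as follows.

\begin{theorem}\label{t:main}
Assume {\rm (H)} and \eqref{e:k}, and let $E$ be in the bulk. Then $\nu_n$ satisfies the large deviation principle with speed $k^2$ and good rate function $\Ic$. That is, for every Borel set $U$ of measures,
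$$-\inf_{U^\circ}\Ic\le\liminf_{n\to\infty}\frac{\log\Prob(\nu_n\in U)}{k^2}\le\limsup_{n\to\infty}\frac{\log\Prob(\nu_n\in U)}{k^2}\le-\inf_{\overline U}\Ic .$$
\end{theorem}

The measures which vanish on an interval form a set with empty interior. So the lower bounds in the next result need a further argument.

\begin{theorem}\label{t:gap}
Assume {\rm (H)}.

{\rm (i)} If $E$ is in the bulk and $k$ satisfies \eqref{e:k}, then
$$\Prob\big(|s_l-E|>\eta/2\text{ for all }l\big)=\exp\Big(-\Big(\frac{\beta\pi^2}{16}+o(1)\Big)k^2\Big).$$

{\rm (ii)} If $p=n$, $t/\log n\to\infty$ and $t/\sqrt n\to0$, the least singular value of $M$ satisfies
$$\Prob\big(s_{\min}(M)>t/\sqrt n\big)=\exp\Big(-\Big(\frac\beta2+o(1)\Big)t^2\Big).$$
\end{theorem}

The exponent in (ii) is that of Edelman's laws for Gaussian matrices \cite{Edelman}. Earlier upper bounds for this probability decay like $t^{-1}\log t$ (Rudelson-Vershynin \cite{RV}) and $e^{-ct}$ (Nguyen-Vu \cite{NV}) for subgaussian entries, and like a power of $t$ for entries of finite variance (Tatarko \cite{Tatarko}). We know of no earlier result giving the exponents of Theorems \ref{t:main} and \ref{t:gap} under a moment assumption alone. The threshold $\sqrt n$ cannot be raised.

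\begin{proposition}\label{p:sharp}
Suppose that $k/\sqrt n\to\infty$ and $k/n\to0$. There is a symmetric real law of variance $1$ such that, for i.i.d. entries with this law,
$$\limsup_{n\to\infty}k^{-2}\log\Prob(s_l\ge3\text{ for all }l)=0 .$$
So the conclusions of Theorems \ref{t:main} and \ref{t:gap} (with $t=k$) fail. If $k/(\sqrt n\log n)\to\infty$, the law can be chosen with all moments finite.
\end{proposition}

The condition $k\gg\log n$ comes from a union bound. We do not treat $k=O(\log n)$, the borderline case $k\asymp\sqrt n$, or the soft edges.

For the proof, we tilt the law of $M$ by $\exp(k^2\int h\,d\nu_n)$ and derive a loop equation for the tilted law. This is the strategy of Johansson \cite{Johansson} for invariant ensembles, see also Bourgade-Huang \cite{BH} for loop equations as a route to universality. Here no eigenvalue density is available and the tilt is huge. However, it varies only by a factor $e^{O(k)}$ when a row is changed, and this keeps the singular vectors delocalized. A single bounded entry then sees a tilt $e^{O(k/\sqrt n)}$, which is close to 1. As in Aggarwal \cite{Aggarwal}, we condition on the large entries. They are harmless outside an event of probability $e^{-cn}$, the same speed as in \cite{DV}.

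Section \ref{s:energy} shows that the limiting loop equation has only one solution. Section \ref{s:tilt} contains the study of tilted laws and the proof of Theorem \ref{t:main}. The other two results are proved in Section \ref{s:gap}. We use freely the inequalities of Hoeffding and McDiarmid, Talagrand's inequality for convex Lipschitz functions, symmetrization and contraction, see \cite{BLM}.

\section{Logarithmic energy and loop equation}\label{s:energy}

This section is deterministic. Let $|D|$ be the Fourier multiplier $|\xi|$, that is, $|D|h(x)=\pi^{-1}{\rm p.v.}\int h'(t)(x-t)^{-1}dt$. For $h\in\Dc$, define
$$\nu_h:=1+(\beta\pi)^{-1}|D|h$$
and identify this function with the measure $\nu_hdx$. We have $\int h\,d\nu_h=\int h\,dx+2q(h)$. We call $h$ {\it admissible} if $\inf\nu_h>0$.

\begin{lemma}\label{l:rate}
{\rm (i)} If $\Ic(\nu)<\infty$, there are admissible $h_l$ with $\nu_{h_l}\to\nu$ and $q(h_l)\to\Ic(\nu)$.

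{\rm (ii)} For every positive measure $\nu$, the supremum defining $\Ic(\nu)$ can be restricted to admissible functions.
\end{lemma}

\proof
Let $\Hc$ be the Hilbert space of real distributions $\gamma$ with $\|\gamma\|^2:=\frac\beta4\int|\hat\gamma|^2|\xi|^{-1}d\xi<\infty$. We have $\|\nu_h-1\|^2=q(h)$ and $2\langle\gamma,\nu_h-1\rangle=\gamma(h)$. So $\Ic(\nu)=\|\nu-1\|^2$ if $\nu-1\in\Hc$, and $\Ic(\nu)=\infty$ otherwise. Let $\vartheta_\delta\in\Dc$ be the usual even mollifiers, supported by $[-\delta,\delta]$. Put $\|h\|_*^2:=\int(|\xi|+|\xi|^4)|\hat h|^2d\xi$. This norm controls $\nu_h-1$ both in $\Hc$ and uniformly, and $\Dc$ is dense in the corresponding weighted space.

(i) The function $\gamma_\delta:=(1-\delta)(\nu-1)*\vartheta_\delta$ is at least $-1+\delta$ and tends to $\nu-1$ in $\Hc$. Moreover, $\hat\gamma_\delta/|\xi|$ lies in $L^2((|\xi|+|\xi|^4)d\xi)$. Hence $\gamma_\delta$ is a limit, in $\Hc$ and uniformly, of functions $\nu_h-1$, and these $h$ are eventually admissible. Convergence in $\Hc$ implies vague convergence for positive measures.

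(ii) Let $\Ic'\le\Ic$ be the restricted supremum. The approximation just constructed gives $\Ic'=\Ic$ where $\Ic$ is finite. Assume that $\Ic'(\nu)<\infty$. Every $h$ with $\|h\|_*$ small is admissible, so $\nu-1$ is a bounded functional for $\|\cdot\|_*$. Since $\|h*\vartheta_\delta\|^2_*\le C_\delta q(h)$, we get $(\nu-1)*\vartheta_\delta\in\Hc$. Convolution by $\vartheta_\delta$ preserves admissibility and decreases $q$. Thus $\Ic(\nu*\vartheta_\delta)=\Ic'(\nu*\vartheta_\delta)\le\Ic'(\nu)$. We conclude by the lower semicontinuity of $\Ic$.
\endproof

{\it A Herglotz function} is a holomorphic function $m$ on $\{\Im w>0\}$ with $\Im m\ge0$. Its measure is the vague limit of $\pi^{-1}\Im m(x+\ii y)dx$ as $y\to0$. The Herglotz functions with $|m(\ii)|\le K$ form a compact set for locally uniform convergence, on which the measure depends continuously on $m$. Below we only use that $\rho>0$ and $v^2+\pi^2\rho^2=4\phi$.

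\begin{proposition}\label{p:unique}
Let $h$ be admissible and $\psi:=\rho h'/\beta$. Let $m$ be a Herglotz function with measure $\mu$ such that
\begin{equation}\label{e:loop}
m(w)^2+vm(w)+\phi=\int\frac{\psi(t)\,d\mu(t)}{t-w}\qquad\text{for }\Im w>0 .
\end{equation}
Then $\mu=\frac\rho2\nu_h$.
\end{proposition}

\proof
The right hand side tends to 0 at infinity, so $m$ tends to $m_0:=(-v+\ii\pi\rho)/2$. Let $\psi$ be supported by $(-R,R)$. The function $m_R(w):=m(w)-\int_{-2R}^{2R}(t-w)^{-1}d\mu(t)$ extends holomorphically across $(-2R,2R)$ and is real there. For $w=x+\ii y$, the equation becomes
$$m^2+(v-\psi(x))m+\phi=r(w):=\int_{-2R}^{2R}\frac{\psi(t)-\psi(x)}{t-w}d\mu(t)-\psi(x)m_R(w).$$
Since $r$ is bounded for $y\le1$, the function $m$ is bounded. So $\mu$ has a bounded density, and $\Im r\to0$ uniformly as $y\to0$. In other words,
\begin{equation}\label{e:bdry}
\Im m\cdot\big(2\Re m+v-\psi(x)\big)\to0\quad\text{uniformly as }y\to0 .
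\end{equation}

The function $m_*(w):=m_0+\frac1{2\pi\ii}\int\psi(t)(t-w)^{-1}dt$ is continuous up to $\R$, with boundary values $\frac12(\psi-v)+\frac\ii2\pi\rho\nu_h$. Put $\Delta:=m-m_*$, $c:=\frac14\pi\rho\inf\nu_h$ and
$$u:=|\Re\Delta|\cdot\max(\Im\Delta+c,0).$$
The function $u$ is continuous and non-negative. Where $\Im\Delta>-c$, it is the modulus of the harmonic function $\frac12\Im(\Delta+\ii c)^2$, and elsewhere it vanishes. So it is subharmonic. It tends to 0 at infinity. Near $\R$ we have $\Im\Delta+c\le\Im m$, so $u$ tends to 0 there too, by \eqref{e:bdry}. The maximum principle gives $u=0$. Therefore $\Re\Delta=0$ near infinity, and $\Delta=0$.
\endproof

\section{Spectral distribution of tilted covariance matrices}\label{s:tilt}

We assume (H) and \eqref{e:k} and treat two cases together. In {\it the bulk case}, put $\iota:=1$. In {\it the hard edge case}, $p=n$, $E=v=0$, $\rho=2/\pi$, $\iota:=1/2$ and $\nu_n:=k^{-1}\sum(\delta_{s_l/\eta}+\delta_{-s_l/\eta})$.

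For a $(p\times n)$-matrix $Y$, write $Y^\sharp:=n^{-1/2}\left[\begin{smallmatrix}0&Y\\Y^*&0\end{smallmatrix}\right]$. The letter $i$ denotes one of the first $p$ indices, $j$ one of the last $n$, and $a,b$ arbitrary indices. We write $e=(i,j)$ for a position in $M$. Define $H:=M^\sharp$, $G(z):=(H-z)^{-1}$ and $\mu:=\frac1{2n}\sum(\delta_{s_l}+\delta_{-s_l})$. Then
$$m(z):=\int\frac{d\mu(x)}{x-z}=\frac1n\sum_iG_{ii},\qquad \tilde m(z):=m(z)-\frac{1-p/n}z=\frac1n\sum_jG_{jj}.$$
Note that $\Im\tilde m\ge\Im m$ when $\Im z>0$. Theorem \ref{t:main} will follow from the next result.

\begin{proposition}\label{p:tilt}
Let $h\in\Dc$ satisfy $\nu_h\ge0$, and assume that $h$ is even in the hard edge case. There are a constant $K$ and events $\Gc_n$, on an enlarged probability space, such that for each $0\le s<1$ and $F:=\iota sk^2\int h\,d\nu_n$ we have

{\rm (i)} $k^{-2}\log\Prob(\Gc_n^c)\to-\infty$;

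{\rm (ii)} $k^{-2}\log\Ebf({\bf 1}_{\Gc_n}e^F)\to\iota\big(s\int h\,dx+s^2q(h)\big)$;

{\rm (iii)} under the probability with density proportional to ${\bf 1}_{\Gc_n}e^F$, the measure $\nu_n$ tends to $\nu_{sh}$ in probability, and $\max|G_{ab}(E+\ii\eta)|\le K$ with probability tending to $1$.
\end{proposition}

The proof takes several lemmas. We will use the following estimates. For $z=E+yw$ with $w$ bounded and $x$ real, we have $|x-z|\gtrsim|\Im w||x-E-\ii y|$. So, by the resolvent identity, a bound $\max|G_{ab}(E+\ii y)|\le K$ implies
\begin{equation}\label{e:compare}
|G_{ab}(z)|\lesssim\frac K{|\Im w|}\qquad\text{and}\qquad\sum_b|G_{ab}(z)|^2=\sum_b|G_{ba}(z)|^2\lesssim\frac K{y|\Im w|^2}\cdot
\end{equation}

We first separate the large entries. Fix $T_0\ge1$ with $\Ebf(|t_e|^2{\bf 1}_{|t_e|>T_0})\le1/100$ for all $e$. Let $\eps>0$ be small. By (H), there is $T\ge T_0$ such that $\Prob(|t_e|>T)\le\eps/4$ and such that $t_e$, conditioned on $|t_e|\le T$ and then centered, gives a variable $\xi$ with $|\Ebf|\xi|^2-1|\le\eps/4$ and $|\Ebf\xi^2-\Ebf t_e^2|\le\eps$. When $|t_e|\le T$, an independent coin decides whether $e$ is {\it active}. All other positions are inactive. Let $\chi_e$ be the indicator that $e$ is active, and let $\omega$ consist of all the $\chi_e$ and the values of the inactive entries. Define
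$$A:=\Ebf(M|\omega),\qquad\Xi=[\xi_e]:=M-A,\qquad\sigma_e:=\Ebf(|\xi_e|^2|\omega).$$
We choose the coins so that $\Ebf\sigma_e=\sigma:=1-\eps$ for every $e$. Then $\Ebf\chi_e\ge1-2\eps$, and the entries of $A$ are independent, centered and of variance $\eps$. Given $\omega$, the $\xi_e$ are independent, centered, bounded by $2T$, and zero at inactive positions.

The constants in $\lesssim$ and $O(\cdot)$, and those denoted by $c,C$, never depend on $\eps$. The terms $O_*(\cdot)$ and $o(1)$ may depend on $\eps$ and on a parameter $\Lambda$ introduced below. They are uniform in $\omega$ and in the parameters $y,\lambda$ below. We always assume that $n$ is large.

\begin{lemma}\label{l:good}
There is $c_\eps>0$ such that, with probability at least $1-e^{-c_\eps n}$,

{\rm (G1)} each row and each column has at most $3\eps n$ inactive positions;

{\rm (G2)} the matrices $[\sigma_e-\sigma]$ and $[\chi_e-\Ebf\chi_e]$ have operator norm $O(\sqrt n)$;

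{\rm (G3)} for some set $J$ of at least $(1-2\eps^{1/3})n$ columns, the submatrix $A_J$ has operator norm $O(\eps^{1/3}\sqrt n)$.
\end{lemma}

\proof
Hoeffding's inequality gives (G1) and, with a net of the spheres, (G2). For (G3) we use factorization, as in Rebrova-Vershynin \cite{RebV}. Let $A_j$ be the columns of $A$. By symmetrization and contraction,
$$\Ebf\|A\|_{\ell^\infty\to\ell^2}=\Ebf\sup_{|u|=1}\sum_j|\langle u,A_j\rangle|\le n\sqrt\eps+C\Big(\sum_j\Ebf|A_j|^2\Big)^{1/2}\lesssim n\sqrt\eps .$$
The little Grothendieck theorem \cite{Pisier} provides a probability vector $(\pi_j)$ such that $|Ax|^2\le2\|A\|^2_{\ell^\infty\to\ell^2}\sum\pi_j|x_j|^2$ for all $x$. Delete the columns with $\pi_j>\eps^{-1/3}/n$. We see that, with probability at least $1/2$, deleting at most $\eps^{1/3}n$ columns brings the norm below $C\eps^{1/3}\sqrt n$. The least number of deletions achieving this bound changes by at most 1 when a column is modified. So (G3) follows from McDiarmid's inequality.
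\endproof

Fix $\omega$ satisfying (G1)--(G3) and let $\Pbf$ be the conditional law. For a function $F$ of $M$, put $Z:=\int e^Fd\Pbf$ and $\Qbf:=Z^{-1}e^F\Pbf$.

\begin{lemma}\label{l:ball}
Let $\xi$ be a vector formed by distinct active entries of $\Xi$. For every matrix $B\ne0$ and every vector $x$,
$$\Pbf\big(|x+B\xi|^2\le c\|B\|_\HS^2\big)\le C\exp\big(-c\|B\|_\HS^2/\|B\|^2\big).$$
\end{lemma}

\proof
Let $d$ be the difference of two independent copies of $\xi$. The square of the probability is at most $\Pbf(|Bd|^2\le4c\|B\|_\HS^2)$. By the choice of $T_0$, each index belongs to $S:=\{a:1\le|d_a|\le2T_0\}$ with probability at least $1/(5T_0^2)$. Let $B_a$ be the columns of $B$. Hoeffding's inequality gives $\sum_{a\in S}|B_a|^2\gtrsim\|B\|^2_\HS$ outside an event of the required probability. Multiplying the $d_a$ by independent signs does not change the law of $d$. Condition on $d$ and on the signs outside $S$. Then $|Bd|$ is a convex function of the remaining signs, with Lipschitz constant $2T_0\|B\|$ and mean square at least $\sum_{a\in S}|B_a|^2$. Talagrand's inequality ends the proof.
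\endproof

Put $\theta:=\pi\rho/2$, $v(z):=z-(1-p/n)/z$ and
$$P(z):=m^2+v(z)m+p/n=m(z+\tilde m)+p/n=\tilde m(z+m)+1 .$$
Fix $y_*\in(0,1/2)$ such that for $z=E+\ii y$ with $0<y\le y_*$, the roots of $X^2+v(z)X+p/n$ are within $\theta/100$ of $-v/2\pm\ii\theta$. Since $\Im m\ge0$, we have for such $z$
\begin{equation}\label{e:root}
|\Im m(z)-\theta|\le\theta/100+2|P(z)|/\theta .
\end{equation}
The numbers $y_*,y_*/2,y_*/4,\dots$ are called {\it scales}. Let $\Lc(y)$ be the event $\Im m(E+\ii y)<\theta/4$. Let $\Omega(y)$ be the event that, for every scale $y'\ge y$, $\Lc(y')$ does not occur and $\max|G_{ab}(E+\ii y')|\le K_0$. In particular, $\Omega(2y_*)$ always occurs. The constant $K_0$ is given by the next lemma, whose proof uses Schur complements as in Erd\H os-Schlein-Yau \cite{ESY}.

\begin{lemma}\label{l:deloc}
There are constants $K_0\ge1/y_*$, $L_0$ and $\eps_0$ with the following property. Let $\eps\le\eps_0$, and assume that $F$ changes by at most $V$ under perturbations of $M$ of rank at most $2$. If $y$ is a scale with $ny\ge L_0(V+\log n)$, then
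$$\Qbf(\Omega(y)^c)\le n^{-90}+\sum_{\text{scales }y'\ge y}\Qbf\big(\Omega(2y')\cap\Lc(y')\big).$$
\end{lemma}

\proof
It is enough to bound by $n^{-100}$, for each such scale $y$, the $\Qbf$-probability that $\Omega(2y)\setminus\Lc(y)$ occurs and some entry of $G=G(E+\ii y)$ exceeds $K_0$ in modulus. Fix $S=\{a,b\}$ with $a\ne b$. Let $G'$ be the resolvent of the minor of $H$ obtained by deleting $S$, and $U_a,U_b$ the columns $a,b$ of $H$ without their entries in $S$. Put $x_a:=(\Im G')^{1/2}U_a$ and define $x_b$ in the same way. By Schur's formula, $-\Im(G_{SS})^{-1}$ dominates the Gram matrix of $x_a,x_b$. Taking the trace of the inverse of this Gram matrix, we get
$$\|G_{SS}\|\le{\rm dist}(x_a,\mathbb Cx_b)^{-2}+{\rm dist}(x_b,\mathbb Cx_a)^{-2}.$$

On $\Omega(2y)\setminus\Lc(y)$, the diagonal entries of $\Im G$ are at most $2K_0$ and each diagonal block of $\Im G$ has trace at least $n\theta/4$. The matrix $G-G'$, with $G'$ padded by zeros, has rank at most 2 and norm at most $2/y$. By (G1), the trace of $\Im G'$ over the active coordinates of $U_a$ is therefore at least
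$$n\theta/4-6\eps K_0n-C/y\ge n\theta/8+1/y,$$
provided that $\eps_0K_0$ is small and $L_0$ is large. The same holds for $U_b$. Condition on a minor with these two properties, and on $U_b$. Then ${\rm dist}(x_a,\mathbb Cx_b)=|x+B\xi|$ with $\|B\|_\HS^2\ge\theta/8$ and $\|B\|^2\le1/(ny)$. By Lemma \ref{l:ball}, given the minor, $\|G_{SS}\|\le C/\theta$ outside an event of $\Pbf$-probability $Ce^{-cny}$. The conditional density of $\Qbf$ is at most $e^V$. Take $K_0:=\max(C/\theta,1/y_*)$, then choose $\eps_0$ and $L_0$, and sum over $S$.
\endproof

We now specify the tilts. Let $h$ be either a fixed element of $\Dc$ or the function $-(1+x^2)^{-1}$. Let $\Lambda\ge1$ be fixed, $0\le\lambda\le\Lambda k$ and $\eta\le y\le y_*$. Define
\begin{equation}\label{e:tilt}
f(x):=\lambda h\Big(\frac{x-E}y\Big)+\lambda h\Big(\frac{-x-E}y\Big),\qquad F:=\sum_lf(s_l),\qquad\psi:=\frac{f'}{\beta n}\cdot
\end{equation}
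By interlacing, one can take $V\lesssim\lambda$ in Lemma \ref{l:deloc}. Let $\Omega$ be the event that
$$\max|G_{ab}(E+\ii y')|\le K\quad\text{and}\quad y'+\Im m(E+\ii y')\ge1/K\qquad\text{for all }y'\in[y,1].$$
We say that $\Qbf$ is {\it $K$-regular} if $\Qbf(\Omega^c)\le n^{-50}$. By \eqref{e:compare} and Harnack's inequality, if $y_1\le Cy$ then $\Omega(y_1)\subset\Omega$ for some $K$ depending only on $C$, $K_0$ and $\theta$.

For a matrix $B$ and $G=G(z)$, define
$$\Sigma:=\sigma\diag(\tilde mI_p,mI_n)\qquad\text{and}\qquad R_B(z):=\frac1n\tr\big[(\Xi^\sharp+\Sigma-\psi(H))GB\big].$$
{\it A multiplier} is a function $\Theta$, with $|\Theta|\le1$ and Lipschitz constant $O_*(1)$, of the quantities $m(z')$ and $\int\psi(x)(x-z')^{-1}d\mu(x)$. Here $z'=E+yw'$ and $w'$ runs over a fixed finite subset of the upper half-plane.

\begin{lemma}\label{l:stein}
Assume that $\Qbf$ is $K$-regular. Let $z=E+yw$ with $w$ fixed and $\Im w>0$. If $B$ depends only on $\omega$, $\|B\|\le1$ and $\Theta$ is a multiplier, then
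$$|\Ebf_\Qbf(\Theta R_B(z))|\le C\kappa\frac\lambda{ny}+o(1),\qquad\text{where}\quad\kappa:=\min(1,\eps+y\sqrt n)^{1/2}$$
and $C$ depends on $K,h,w$ but not on $\eps,\Lambda$.
\end{lemma}

\proof
All random variables below are $O_*(n^{10})$, so $\Omega^c$ can be neglected. Put $F_e:=n^{-1/2}f'(H)_{ij}$. The differential of $F$ in the entry $e$ is $\Re(\overline F_e\,dt_e)$. Put also
$$\Gamma:=GB,\qquad\gamma_e:=|\Gamma_{ij}|+|\Gamma_{ji}|,\qquad d_e:=|\Gamma_{ii}|+|\Gamma_{jj}|+\gamma_e .$$
We have $|f'(x)|\lesssim\lambda\sum_\pm y|x\pm E-\ii y|^{-2}$, and $\Im G_{aa}$ takes the same value at $E+\ii y$ and $-E+\ii y$. So on $\Omega$,
\begin{equation}\label{e:F}
|f'|(H)_{aa}\lesssim\lambda,\qquad|F_e|\lesssim\frac\lambda{\sqrt n},\qquad\sum_{e\text{ in a row or a column}}|F_e|^2\lesssim\frac{\lambda^2}{ny}\cdot
\end{equation}
On $\Omega$ there are $O(ny')$ eigenvalues of $H$ within distance $y'\ge y$ of $E$. Hence
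\begin{equation}\label{e:Gamma}
\|\Gamma\|_\HS^2\lesssim n/y\qquad\text{and}\qquad\sum_a|\Gamma_{aa}|\le\tr|G|\lesssim n\log n .
\end{equation}
Since $\psi$ is odd, the diagonal blocks of $\psi(H)$ vanish. By (G2) and \eqref{e:Gamma}, we have $n^{-2}|\sum_e(\sigma_e-\sigma)G_{jj}\Gamma_{ii}|\lesssim(ny)^{-1/2}=o(1)$, and likewise with $i,j$ exchanged. Thus $R_B=n^{-3/2}\sum_e(X_e+X_e')+o(1)$ on $\Omega$, where
$$X_e:=\xi_e\Gamma_{ji}+n^{-1/2}\sigma_eG_{jj}\Gamma_{ii}-\beta^{-1}F_e\Gamma_{ji}$$
and $X'_e$ is obtained by exchanging $i,j$ in $G,\Gamma$ and conjugating $\xi_e,F_e$. The two sums are treated in the same way, so we consider the first one.

\medskip\noindent
{\bf Case 1.} If $e$ is inactive, then $X_e=-\beta^{-1}F_e\Gamma_{ji}$. Using the polar decomposition of $f'(H)$, write $F_e=\langle\alpha_i,\alpha'_j\rangle$ with $|\alpha_i|^2,|\alpha'_j|^2\lesssim\lambda/\sqrt n$. Then $|F_e|^2=\langle\alpha_i\otimes\overline{\alpha_i},\alpha'_j\otimes\overline{\alpha'_j}\rangle$. So the matrix $[|F_e|^2]$ is a product of two matrices of Hilbert-Schmidt norm $O(\lambda)$, and its trace norm is $O(\lambda^2)$. With (G2) and \eqref{e:F}, we obtain
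$$\sum_e(1-\chi_e)|F_e|^2\lesssim\min\big(\lambda^2/y,\ \eps\lambda^2/y+\sqrt n\lambda^2\big)=\kappa^2\lambda^2/y .$$
By the Cauchy-Schwarz inequality, the inactive positions contribute $O(\kappa\lambda/(ny))$.

\medskip\noindent
{\bf Case 2.} Let $e$ be active. A superscript 0 denotes the value at $\xi_e=0$. The event $\Omega_e:=\{\max|G^0_{ab}(E+\ii y)|\le2K\}$ contains $\Omega$ and does not depend on $\xi_e$. We work on $\Omega_e$. There, $\max|G_{ab}(E+\ii y)|\le3K$ for all values $|\xi_e|\le2T$.

The second derivatives of $F$ in $\xi_e$ are $O(\lambda/n)$. Indeed, by \eqref{e:compare}, those of $y\tr G(E+yw')$ are $O(n^{-1}|\Im w'|^{-3})$. If $h=-(1+x^2)^{-1}$, then $F=-\lambda y\Im\tr G(E+\ii y)$ up to an additive constant. If $h\in\Dc$, use the Helffer-Sj\"ostrand formula, which writes $h(x)$ as an integral of $(x-w')^{-1}$ against a compactly supported density which is $O(|\Im w'|^3)$. Therefore
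$$F=F^0+\Re(\overline{F^0_e}\xi_e)+O_*(\lambda/n),\qquad F_e=F_e^0+O_*(\lambda/n).$$
Moreover, $F_e^0=O(\lambda/\sqrt n)=o(1)$ by \eqref{e:k}. Let $\Ebf_e$ be the $\Qbf$-expectation given the other entries. Expanding $e^F$ gives
$$\Ebf_e\xi_e=\beta^{-1}F_e^0+O(\eps|F_e^0|)+O_*(\lambda/n),\qquad\Ebf_e|\xi_e|^2=\sigma_e+O_*(|F_e^0|+\lambda/n).$$
By the resolvent identity, as $\xi_e$ varies, $G_{jj}$ varies by $O_*(n^{-1/2})$, the four entries of $\Gamma$ appearing in $d_e$ vary by $O_*(d_en^{-1/2})$, and
$$\Gamma_{ji}=\Gamma^0_{ji}-n^{-1/2}\big(\xi_eG^0_{ji}\Gamma^0_{ji}+\overline\xi_eG^0_{jj}\Gamma^0_{ii}\big)+O_*(d_e/n).$$
Each argument of $\Theta$ has the form $\int g\,d\mu$ with $|g'(x)|=O_*(\sum_\pm|x\pm E-\ii y|^{-2})$. So $\Theta$ varies by $O_*(n^{-3/2}y^{-1})=o(n^{-1/2})$. Putting these estimates together and using $\lambda\le\sqrt n$, we find
$$|\Ebf_e(\Theta X_e)|\le C\eps\,\Ebf_e(|F_e|\gamma_e)+O_*(1)\,\Ebf_e\Big(\frac{\gamma_e}{\sqrt n}+\frac{|F_e|d_e}{\sqrt n}+\frac{d_e}n\Big).$$
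Multiply by $n^{-3/2}$, take expectations and sum over $e$. By \eqref{e:F} and \eqref{e:Gamma}, the first term gives $O(\eps\lambda/(ny))$. The sum of the $|F_e|$ along a row or a column is $O(\lambda/\sqrt y)$. So the other terms give
$$O_*\Big(\frac1{\sqrt{ny}}+\frac{\lambda\log n}{n\sqrt y}+\frac{\log n}{\sqrt n}\Big).$$
This is $o(1)$ because $ny\gtrsim k$ and $\lambda/(n\sqrt y)=O_*(\sqrt{k/n})$.
\endproof

Estimating the contribution of $A$ directly by (G3) would cost $\eps^{1/3}\log n$, which is too much. We avoid the logarithm by making two different choices of $B$. The first one is standard for deformed matrices, see He-Knowles-Rosenthal \cite{HKR}. It is useful when the term containing $\psi$ is small.

\begin{lemma}\label{l:dyson}
Assume that $\Qbf$ is $K$-regular. Let $L\ge1$ be fixed, with $Ly\le1$. Then
$$\Ebf_\Qbf|P(E+\ii Ly)|\le C\eps^{1/3}+\frac\lambda{ny}\Big(\frac CL+C_L\kappa\Big)+o(1),$$
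where $C$ depends on $K,h$ and $C_L$ on $K,h,L$.
\end{lemma}

\proof
Put $z:=E+\ii Ly$. For $\Im\zeta>0$, the matrix
$$N(\zeta):=\Big[A^\sharp-\diag\big((\zeta-\sigma(1-p/n)/z)I_p,\ \zeta I_n\big)\Big]^{-1}$$
is holomorphic in $\zeta$, depends only on $\omega$ and has norm at most $1/\Im\zeta$. On $\Omega$, the point $u:=z+\sigma m(z)$ lies in a compact subset of the upper half-plane which does not depend on $L$. Since $N(u)^{-1}=H-z-\Xi^\sharp-\Sigma$, we have
$$U:=n^{-1}\tr\big(G-N(u)\big)=-R_{N(u)}(z)-n^{-1}\tr\big(\psi(H)GN(u)\big).$$
By \eqref{e:F}, the last term is $O(\lambda/(nLy))$ on $\Omega$. Observe that $U$ is a function of $m(z)$. Let $\Theta$ be the product of $\overline U(\eps^2+|U|^2)^{-1/2}$ by a cut-off function of $u$, equal to 1 on the above compact set. For a fixed contour around the support of the cut-off,
$$\Theta R_{N(u)}=\frac1{2\pi\ii}\oint\frac\Theta{\zeta-u}R_{N(\zeta)}\,d\zeta .$$
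Up to constant factors, Lemma \ref{l:stein} applies to the integrand. Since $|U|\le\eps+\Theta U$ on $\Omega$, the quantity $\Ebf_\Qbf({\bf 1}_\Omega|U|)$ satisfies the bound in the statement.

By (G3), $A^\sharp$ is the sum of a Hermitian matrix of rank $O(\eps^{1/3}n)$ and one of norm $O(\eps^{1/3})$. So on $\Omega$, replacing $A$ by 0 and $\sigma$ by 1 changes $n^{-1}\tr N(u)$ by $O(\eps^{1/3})$. Hence
$$U=m+\tilde m+\frac{p/n}{z+\tilde m}+\frac1{z+m}+O(\eps^{1/3})=P(z)\Big(\frac1{z+\tilde m}+\frac1{z+m}\Big)+O(\eps^{1/3}).$$
The last factor has imaginary part at most $-c$ on $\Omega$. The lemma follows.
\endproof

We can now obtain regularity by induction on the scale.

\begin{lemma}\label{l:apriori}
There are constants $L_1\ge\max(2L_0,1/\rho)$ and $\eps_1\le\eps_0$ such that for all fixed $\eps\le\eps_1$ and $\Lambda\ge1$, for $n$ large and for every scale $y$ with $ny\ge L_1\Lambda k$,
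$$\Pbf(\Lc(y))\le\exp(-1.4\,\theta\Lambda kny).$$
\end{lemma}

\proof
Assume the bound for all larger scales, which is no assumption if $y=y_*$. Take $h=-(1+x^2)^{-1}$ in \eqref{e:tilt}, so that $F=-2\lambda nyY$ with $Y:=\Im m(E+\ii y)$. If $\Qbf(\Omega(2y)^c)\le n^{-50}$, then $\Qbf$ is $K$-regular with $K$ independent of $\eps,\Lambda$. In that case, for $\eps_1$ small and $L_1$ large, Lemma \ref{l:dyson} with $L=1$ and \eqref{e:root} give
\begin{equation}\label{e:mean}
0.95\,\theta\le\Ebf_\Qbf Y\le1.05\,\theta .
\end{equation}
By Lemma \ref{l:deloc} and the induction hypothesis, this applies to $\lambda=0$. Jensen's inequality then gives $Z\ge\exp(-2.1\,\theta\Lambda kny)$ for all $\lambda\le\Lambda k$. As $F\le0$, we get $\Qbf(\Lc(y'))\le\exp(-0.7\,\theta\Lambda kny)$ for all scales $y'\ge2y$. By Lemma \ref{l:deloc} again, \eqref{e:mean} holds for every $\lambda\le\Lambda k$. Now $\partial_\lambda\log Z=-2ny\Ebf_\Qbf Y$. So for $\lambda=\Lambda k$ we have $Z\le\exp(-1.9\,\theta\Lambda kny)$. Finally, Markov's inequality gives $\Pbf(Y<\theta/4)\le Z\exp(0.5\,\theta\Lambda kny)$.
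\endproof

\noindent
{\bf End of the proof of Proposition \ref{p:tilt}.}
Let $0\le s\le1$ and $\eps\le\eps_1$. The function $F$ is of the form \eqref{e:tilt} with $y=\eta$ and $\lambda=\iota sk$. In both cases, $\psi(E+\eta x)=s\rho h'(x)/\beta$ for $x$ bounded.

\medskip\noindent
{\bf Claim 1.} The law $\Qbf$ is $K$-regular for some $K$ independent of $s,\eps,\omega$.

\medskip
For every $y\ge\eta$ we have $|F|\lesssim kny\Im m(E+\ii y)$. Let $y_1$ be the smallest scale with $ny_1\ge L_1\Lambda k$. By Lemmas \ref{l:deloc} and \ref{l:apriori}, $\Pbf(\Omega(y_1))\ge1/2$, and hence $Z\ge e^{-Ckny_1}$. For a scale $y\ge y_1$, we have $|F|\le Ckny$ on $\Omega(2y)$. Thus
$$\Qbf(\Omega(2y)\cap\Lc(y))\le\exp\big((2C-1.4\,\theta\Lambda)kny\big),$$
where $C$ does not depend on $\Lambda$. Fix $\Lambda$ large, depending on $h$. Lemma \ref{l:deloc} gives $\Qbf(\Omega(y_1)^c)\le n^{-50}$. As $y_1\lesssim\eta$, the claim follows.

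\medskip\noindent
{\bf Claim 2.} Put $D(z):=P(z)-\int\psi(x)(x-z)^{-1}d\mu(x)$. For each $w$ with $\Im w>0$,
$$\lim_{\eps\to0}\ \limsup_{n\to\infty}\ \sup_{s,\omega}\ \Ebf_\Qbf|D(E+\eta w)|=0 .$$

This time, let $B$ be the projection on the coordinates $j\in J$, with $J$ from (G3). We have $\Xi^\sharp G=I+zG-A^\sharp G$. On $\Omega$, for $z=E+\eta w$, the diagonal entries of $G$ and $\psi(H)G$ are bounded. So we can restore the missing $O(\eps^{1/3}n)$ indices $j$ in all terms except the one containing $A$. This gives
$$R_B(z)=D(z)-\alpha(z)+O(\eps^{1/3}),\qquad\text{with}\quad\alpha(z):=n^{-1}\tr\big(BA^\sharp G(z)\big).$$
The same holds at $z':=E+\ii L\eta$. By (G3) and \eqref{e:compare}, on $\Omega$,
$$|\alpha(z)-\alpha(z')|\le n^{-1}\|BA^\sharp\|\,|z-z'|\,\|G(z)\|_\HS\|G(z')\|_\HS\le C_{w,L}\,\eps^{1/3}.$$
Put $U:=D(z)-D(z')$ and apply Lemma \ref{l:stein} at $z$ and $z'$ with the multiplier $\overline U(\eps^2+|U|^2)^{-1/2}$. Here $\kappa\le2\sqrt\eps$ because $\eta\sqrt n\to0$. We obtain $\Ebf_\Qbf|U|\le C_{w,L}\,\eps^{1/3}+o(1)$. On the other hand, Lemma \ref{l:dyson} and \eqref{e:F} give $\Ebf_\Qbf|D(z')|\le C/L+C_L\eps^{1/3}+o(1)$. Letting $n\to\infty$, then $\eps\to0$, and then $L\to\infty$ proves the claim.

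\medskip
Let now $\eps=\eps_n$ tend to 0 so slowly that Lemma \ref{l:good} and Claim 1 apply, that $c_{\eps_n}n/k^2\to\infty$, and that $\sup_{s,\omega}\Ebf_\Qbf|D(E+\eta w)|\to0$ for all $w$ in a countable dense set. Let $\Gc_n$ be the event (G1)--(G3). Then (i) holds.

Consider any sequences $\omega_n\in\Gc_n$ and $s_{(n)}\to s<1$. On $\Omega$, the Herglotz function $w\mapsto m(E+\eta w)$ stays in a fixed compact set. Its measure agrees with $\frac\rho2\nu_n$ on any given compact set when $n$ is large. In the bulk case, the part of $\psi$ near $-E$ contributes $O(\eta)$ to $D$. So every limit in law of this function solves \eqref{e:loop} for the admissible function $sh$. By Proposition \ref{p:unique}, $\nu_n\to\nu_{sh}$ in $\Qbf$-probability. Since the sequences were arbitrary, the convergence is uniform in $\omega\in\Gc_n$ and locally uniform in $s\in[0,1)$. The law in (iii) is a mixture of the laws $\Qbf$, so (iii) follows.

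Finally, $\int h\,d\nu_n$ is bounded on $\Omega$ and is always $O(n)$. Therefore
$$k^{-2}\partial_s\log Z=\iota\,\Ebf_\Qbf\int h\,d\nu_n\ \longrightarrow\ \iota\Big(\int h\,dx+2sq(h)\Big),$$
with the same uniformity. Integrating in $s$ and then in $\omega$ gives (ii). \hfill$\square$

\medskip
We record a consequence. Let $U$ be a neighbourhood of $\nu_{sh}$. By (iii), an event of tilted probability at least $1/2$ is contained in the event below and satisfies $F=\iota k^2(s\int h\,dx+2s^2q(h)+o(1))$. So (ii) gives
\begin{equation}\label{e:lower}
\Prob\big(\nu_n\in U\text{ and }\max|G_{ab}(E+\ii\eta)|\le K\big)\ge\exp\big(-(\iota s^2q(h)+o(1))k^2\big).
\end{equation}

\noindent
{\bf End of the proof of Theorem \ref{t:main}.}
Every admissible function can be written as $sh$ with $s<1$ and $\nu_h\ge0$. So the lower bound follows from \eqref{e:lower} and Lemma \ref{l:rate}(i). For $h$ admissible and $x\in\R$, Proposition \ref{p:tilt} and Markov's inequality give
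\begin{equation}\label{e:upper}
\limsup_{n\to\infty}k^{-2}\log\Prob\Big(\int h\,d\nu_n\ge x\Big)\le-x+\int h\,dx+q(h).
\end{equation}
With Lemma \ref{l:rate}(ii) and a finite covering, this yields the upper bound for compact sets. For each integer $R\ge1$, there is an admissible $h\ge0$ which is positive on $[-R,R]$. Also, $\nu_n$ has mass $p/k$. So, given $L\ge1$, \eqref{e:upper} provides $C_R$ such that $\Prob(\nu_n([-R,R])>C_R)\le e^{-LRk^2}$ for all $n$. The set of $\nu$ with $\nu([-R,R])\le C_R$ for all $R$ is compact. Thus $\nu_n$ is exponentially tight. This extends the upper bound to closed sets and shows that $\Ic$ is good, see \cite[Lemma 1.2.18]{DZ}. \hfill$\square$

\section{Large gaps and least singular value}\label{s:gap}

Estimate \eqref{e:lower} produces a window containing few singular values. We will expel them by adding a few biased rows. The noise in these rows has only two moments. We control it by the barrier method of Batson-Spielman-Srivastava \cite{BSS}, adapted to indefinite matrices.

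\begin{lemma}\label{l:barrier}
There is a universal constant $c>0$ with the following property. Let $g$ be a matrix with $r$ columns whose entries are independent, centered and of variance at most $2$. Consider five Hermitian matrices $B$, each satisfying
$$\sum_a|B_{aa}|\le c,\qquad r\|B\|\le c,\qquad r\|B\|_\HS^2\le c .$$
Then, with probability at least $2^{-r}$, we have $g^*Bg\le I$ for all five of them.
\end{lemma}

\proof
Consider one of the matrices $B$. Adding a tiny positive multiple of $I$, we can assume that it is invertible. Put $\tau:=200$ and $R_l:=(B^{-1}-(r-l)\tau)^{-1}$. For $c$ small,
$$R_0\ge R_1\ge\dots\ge R_r=B\ge-1/(2\tau)\qquad\text{and}\qquad\tr(R_0-B)\le2\tau c .$$
Let $g_l$ be the $l$-th column of $g$, and $g_{\le l}$ the matrix of the first $l$ columns. Starting with $C_0:=R_0$, define
$$C_l':=C_{l-1}(I+\tau C_{l-1})^{-1},\qquad C_l:=C_l'+\frac{C_l'g_lg_l^*C_l'}{1-g_l^*C_l'g_l}\cdot$$
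Then $C_l^{-1}=R_l^{-1}-g_{\le l}g_{\le l}^*$. Step $l$ is {\it successful} if $|g_l^*C_l'g_l|\le1/2$ and $|C_l'g_l|^2\le\frac\tau4\|C_l'\|_\HS^2$. We show by induction that after $l$ successful steps,
$$C_l\ge R_l,\qquad\tr C_l\le\tr R_0,\qquad g_{\le l}^*R_lg_{\le l}<I .$$

The function $x/(1+\tau x)$ is operator monotone on $(-1/\tau,\infty)$, so $C_l\ge C_l'\ge R_l$. Next,
$$\tr C_{l-1}-\tr C_l'=\tau\tr\big[(I+\tau C_{l-1})C_l'^2\big]\ge\tfrac\tau2\|C_l'\|^2_\HS\ge\tr C_l-\tr C_l' .$$
Since $R_l\le R_{l-1}$, the upper left block of size $l-1$ of $I-g_{\le l}^*R_lg_{\le l}$ is positive definite. By Woodbury's formula, its Schur complement is $1-g_l^*C_l'g_l>0$. This completes the induction.

Condition on $l-1$ successful steps. Then $C_l'-B$ is non-negative with trace at most $2\tau c$. Separating the diagonal of $B$ from the rest, we get $\Ebf|g_l^*C_l'g_l|\le2c+\sqrt{8c}+4\tau c$. Also, $\Ebf|C_l'g_l|^2\le2\|C_l'\|_\HS^2$. For $c$ small, step $l$ fails with probability at most $1/10$. So it succeeds for all five matrices with probability at least $1/2$.
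\endproof

\noindent
{\bf End of the proof of Theorem \ref{t:gap}.}
In both cases of Section \ref{s:tilt}, we show that $H$ has no eigenvalue in $[E-\eta/2,E+\eta/2]$ with probability $\exp(-(\iota\beta\pi^2/16+o(1))k^2)$. The bulk case is (i), and the hard edge case with $k=4t/\pi$ is (ii).

The Hilbert transform of $\sqrt{(R^2-x^2)_+}$ is $x-{\rm sign}(x)\sqrt{(x^2-R^2)_+}$. So the even function $h:=-\beta\pi\sqrt{(R^2-x^2)_+}*\vartheta_\delta$ satisfies
$$\nu_h=\frac{|x|{\bf 1}_{|x|>R}}{\sqrt{x^2-R^2}}*\vartheta_\delta\ge0,\qquad\int h\,dx=-\frac{\beta\pi^2R^2}2,\qquad q(h)\le\frac{\beta\pi^2R^2}4\cdot$$
Take first $R=1/2-\delta$. Then $F=0$ when the gap occurs. The upper bound follows from Proposition \ref{p:tilt}(i),(ii) by letting $s\to1$ and $\delta\to0$.

For the lower bound, take $R=1/2+4\delta$ with $\delta$ small, so that $\nu_h=0$ for $|x|\le1/2+3\delta$. Fix a small $\gamma>0$ and put $r:=\lfloor\gamma k\rfloor$. Let $M_0$ be obtained from $M$ by deleting $r$ rows and, in the hard edge case, also $r$ columns. Accordingly, write
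$$H=\begin{bmatrix}H_0&U\\U^*&H_1\end{bmatrix},\qquad G_0(z):=(H_0-z)^{-1}.$$
Apply \eqref{e:lower} to $M_0$ with $s=1-\gamma/4$. At the hard edge, the normalization changes by a factor $1+o(1)$, which is harmless since $E=0$. With probability at least $\exp(-(\iota q(h)+o(1))k^2)$, the matrix $n^{-1/2}M_0$ has at most $r$ singular values within $(1/2+2\delta)\eta$ of $E$, has at least $r$ within $2\eta$ of $E$, and the entries of $G_0(E+\ii\eta)$ are $O(1)$. Here and below, the constants depend on $\delta$ but not on $\gamma$. Fix such an $M_0$. Letting $\gamma\to0$ and then $\delta\to0$, we see that the following claim is enough.

\medskip\noindent
{\bf Claim.} Given $M_0$, the gap has probability at least $e^{-C\gamma k^2}$.

\medskip
Let $\varsigma_1,\dots,\varsigma_r$ be the singular values of $n^{-1/2}M_0$ closest to $E$, with unit left and right singular vectors $u_l,v_l$, chosen real if $\beta=1$. The projection $\Pi$ on the span of all $(u_l,0)$ and $(0,v_l)$ commutes with $H_0$. Choose $0<\delta'<\delta$ such that $x_\pm:=E\pm(1/2+\delta')\eta$ are not eigenvalues of $H_0$, and put $G_\pm:=(I-\Pi)G_0(x_\pm)$. The eigenvalues of $H_0$ on the kernel of $\Pi$ are at distance at least $\delta\eta$ from $x_\pm$. So the spectral theorem gives
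$$\Pi_{aa}\lesssim\eta\Im G_0(E+\ii\eta)_{aa}\quad\text{and}\quad|(G_\pm-G_0(E+\ii\eta))_{aa}|+\eta(G_\pm^2)_{aa}\lesssim\Im G_0(E+\ii\eta)_{aa}.$$
Consequently,
\begin{equation}\label{e:rest}
\Pi_{aa}\lesssim\eta,\qquad|(G_\pm)_{aa}|\lesssim1,\qquad\|G_\pm\|\lesssim1/\eta,\qquad\|G_\pm\|_\HS^2\lesssim n/\eta .
\end{equation}

Let $W$ be the matrix of the same size as $U$ with columns $(0,v_l)$ for the new rows of $M$ and, at the hard edge, $(u_l,0)$ for the new columns. Then $W^*W=I$, $\Pi W=W$ and $\Pi U=WW^*U$. We change the law of the entries of $U$ so that $\sqrt nU$ has mean $L\sqrt k\,W$, with $L$ a large constant. By \eqref{e:rest}, the required means are $O(Lk/\sqrt n)=o(1)$. For an entry $t$, let $t'$ be $t{\bf 1}_{|t|\le T_0}$ minus its mean, and use the density $1+\Re(\overline\zeta t')$, with $\zeta$ real if $\beta=1$. The new mean is an $\R$-linear function of $\zeta$ which differs from $\zeta/\beta$ by at most $|\zeta|/100$. So a suitable $\zeta=o(1)$ exists, and the new variances are at most 2. The total density $\Phi$ satisfies $\Ebf\Phi^2\le\exp(CL^2kr)$.

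Write $\sqrt nU=L\sqrt k\,W+g$. By \eqref{e:rest}, under the new law, Lemma \ref{l:barrier} applies to the five matrices $\pm G_+/(K_1n)$, $\pm G_-/(K_1n)$ and $\Pi/(K_1k)$, where $K_1$ does not depend on $L,\gamma$. The block $H_1$ is independent of $g$ and $\Ebf\|H_1\|^2_\HS\le2r^2/n\to0$. So the event
\begin{equation}\label{e:event}
\|g^*G_\pm g\|\le K_1n,\qquad\|W^*g\|^2\le K_1k,\qquad\|H_1\|\le1
\end{equation}
has new probability at least $2^{-2r-1}$. By the Cauchy-Schwarz inequality, its original probability is at least $2^{-4r-2}\exp(-CL^2kr)$.

It remains to see that \eqref{e:event} forces the gap when $L$ is large enough, independently of $\gamma$. For $x=x_\pm$, the Schur complement of $H_0-x$ in $H-x$ is
$$S(x)=-\frac kn\,Y^*\big(W^*G_0(x)W\big)Y+\Big(H_1-x-\frac1ng^*G_\pm g\Big),\qquad Y:=LI+\frac{W^*g}{\sqrt k}\cdot$$
The eigenvalues of $W^*G_0(x)W$ are $x/(\varsigma_l^2-x^2)$ in the bulk case and $1/(\pm\varsigma_l-x)$ at the hard edge. Their moduli are at least $c/\eta$. So the eigenvalues of the first term of $S(x)$ have moduli at least $c(L-\sqrt{K_1})^2$, while the second term has norm at most $K_1+4$. For $L$ large, $S(x)$ is invertible and has the signature of its first term.

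Call {\it selected} the numbers $\varsigma_l$ and, at the hard edge, also the $-\varsigma_l$. By the additivity of inertia, the number of eigenvalues of $H$ below $x$ is the number of eigenvalues of $H_0$ below $x$ plus the number of selected values above $x$. All eigenvalues of $H_0$ in $(x_-,x_+)$ are selected. Hence this count is the same at $x_-$ and at $x_+$, and $H$ has no eigenvalue between them. \hfill$\square$

\medskip\noindent
{\bf Proof of Proposition \ref{p:sharp}.}
By Bandeira-van Handel \cite{BvH}, there is a universal $C_1$ such that a $(p\times n)$-matrix with independent symmetric entries, of variance at most 1 and bounded by $\sqrt{n/\log n}$, has norm at most $C_1\sqrt n$ with probability at least $1/2$. Put $C_0:=C_1+3$. Choose large integers $n_1<n_2<\cdots$ with $k_{n_l}^2\ge l^2n_l$ and $n_l/\log n_l\ge C_0^2n_{l-1}$. Give total mass $q_l:=2^{-l-1}/(C_0^2n_l)$ to the two points $\pm C_0\sqrt{n_l}$. Put the remaining mass on two opposite points so that the variance is 1.

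Let $n=n_l$. Consider the event that the entries of modulus $C_0\sqrt n$ form a permutation pattern in the first $p$ columns and that all other entries are smaller. Its probability is at least
$$p!\,q_l^p(1-2q_l)^{pn}\ge e^{-Cln}=e^{-o(k^2)}.$$
Given the pattern, the other entries form a matrix of norm at most $C_1\sqrt n$ with probability at least $1/2$. All singular values of $n^{-1/2}M$ are then at least 3.

For the last assertion, take $q_l:=\exp(-(\log n_l)^2)$ instead. All moments are finite, and the same event has probability at least $\exp(-Cn(\log n)^2)$. \hfill$\square$

\end{document}
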